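# Two Bidders and a Biased Coin: Hardness of First-Price Auction Equilibria under Bilateral Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of approximate pure Bayesian Nash equilibria in first-price auctions with independent continuous values and a finite bid space. Chen and Peng proved this problem PPAD-complete for an unbounded number of bidders, when the input includes a rule for two-way and three-way ties.

We show that two bidders and a coin suffice. For every fixed rational bias other than $0$, $1/2$ and $1$, the problem is PPAD-complete with two bidders, an unbounded number of bids, and exponentially small error. At inverse-polynomial error, we prove PPAD-completeness with three bids and many bidders when only two-way ties are broken non-uniformly. Two approximation schemes show that the first result cannot hold at inverse-polynomial error and that the second needs its third bid, unless PPAD is in P.

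## 1 Introduction

In a first-price auction, the item goes to a highest bidder at the price she bid. Truthful bidding is generally not optimal, so predicting the outcome means finding a Bayesian Nash equilibrium. We consider independent private values with a common prior. Values are continuous and bids come from a finite set.

With finitely many bids, ties occur with positive probability, and the rule that resolves them affects the equilibrium. Chen and Peng [CP23] proved that finding a $1/\mathrm{poly}(n)$-approximate equilibrium among $n$ bidders is PPAD-complete under *trilateral* rules. Such a rule lists an allocation for every tied pair and every tied triple, and is uniform on larger ties. Their reduction uses a bidder for each gate of a circuit and stores the wiring in the rule.

We ask how much of this is needed. The smallest auction has two bidders, and its tie-breaking rule is one number: the probability $w$ that the first bidder wins a tie. We show that this auction is already hard.

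### 1.1 Our results

Throughout, value densities are piecewise constant and are part of the input, as is the bid space.

**Theorem 1.1 (Two bidders).** *Fix a rational $w\in(0,1)$ with $w\ne1/2$. Finding an $\epsilon$-approximate Bayesian Nash equilibrium of a two-bidder first-price auction in which bidder 1 wins ties with probability $w$ is PPAD-complete, when $\epsilon$ is given in binary.*

The rule here is fixed in advance. Hardness therefore extends to all but a measure-zero set of rules.

**Corollary 1.2.** *Fix $n\ge2$ and a rational tie-breaking rule in which some two-way tie is split as $(w,1-w)$ with $w\notin\{0,1/2,1\}$. With $\epsilon$ given in binary, finding an $\epsilon$-approximate equilibrium under this rule is PPAD-complete.*

Our second theorem keeps the precision of [CP23] and removes the rule for triples. A *bilateral* rule is uniform on all ties among three or more bidders. Bilateral rules are trilateral, so this theorem implies theirs.

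**Theorem 1.3 (Three bids).** *For $\epsilon=1/\mathrm{poly}(n)$, finding an $\epsilon$-approximate equilibrium among $n$ bidders under a bilateral rule given in the input is PPAD-complete. This holds with three bids and at most three nonzero pieces per density.*

The precision in Theorem 1.1 and the third bid in Theorem 1.3 are both needed, unless PPAD is in P.

**Theorem 1.4 (FPTAS).** *An $\epsilon$-approximate equilibrium can be found in time polynomial in the input size and $1/\epsilon$ in two cases:*

- *(a) a fixed number of bidders and any rule;*
- *(b) two bids, any number of bidders, and a bilateral or trilateral rule.*

We prove no hardness for the uniform rule. For two bidders and $\epsilon$ in binary, we leave the cases $w\in\{0,1/2,1\}$ undecided.

### 1.2 Related work

**First-price auction.** Athey [Ath01] established the existence of monotone pure equilibria. Filos-Ratsikas, Giannakopoulos, Hollender, Lazos and Poças [FGHLP23] proved PPAD-completeness under subjective priors and uniform tie-breaking. They also gave a polynomial-time algorithm when the numbers of bidders and bids are both fixed. The closest work to ours is [CP23], which also contains a PTAS for the uniform rule. The reductions in both papers use an unbounded number of bidders. From [CP23] we take two ideas: linearizing the auction around a small mass of undecided types, and the pivot bidder used in Section 4.

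With discrete values, pure equilibria need not exist. Deciding their existence is NP-hard under subjective priors [FGHK24] and under correlated priors [FGHK25]. For approximate equilibria it is NP-hard even with two i.i.d. bidders [FGHK26]. The last paper also gives efficient algorithms for i.i.d. continuous values. Finding mixed equilibria under correlated discrete priors is PPAD-complete [CCCPS26].

**Equilibrium computation.** We reduce from the two-dimensional Brouwer problem of Chen and Deng [CD09], using the averaging technique of [DGP09, CDT09]. Mehta [Meh18] used this problem at exponential precision. Deligkas, Fearnley and Savani [DFS20] combined it with constant-width circuits to prove hardness for polymatrix games on paths. Our auction is also a narrow chain, but we cannot choose its edges or direct them. We use reversible computation [Ben73, Tof80] and the encoding of a tape in two real coordinates [Moo90]. Lemma 3.4 adapts the separation of scales behind the Fisher–Fuller theorem [FF58].

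### 1.3 Technical overview

**From an auction to a ladder.** We space the bids geometrically and force almost every type to make a prescribed bid. The remaining freedom is one number for each bidder and each pair of consecutive bids. To first order, these numbers form a two-column *ladder*. Each node responds monotonically to three neighboring nodes in the other column.

**Technical highlight: computing without echoes.** Every edge of the ladder transmits in both directions. Block Gaussian elimination separates the motion into an ascending pair of numbers and a descending pair. The ascending pair starts as a point of the plane and runs a reversible program. The descending pair collects the program's outputs and returns them to two input nodes.

A nonlinear node would normally send down an echo much larger than these outputs. We tune the ladder so that the echo reaches only one neighbor and depends only on that neighbor's value. The neighbor's own response function can then cancel it.

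**Using the bias.** The program needs linear maps that change signs. Suppose bidder 2 moves a little mass from one bid to the next lower bid. Bidder 1's winning probability rises by $w$ times this mass at the lower bid, and by $1-w$ times this mass at the higher bid. When $w<1/2$, the move can therefore push bidder 1 up, while the same move by bidder 1 pushes bidder 2 down. This gives a sign change. It is the only place where we need $w\ne1/2$.

**Three bids.** As [CP23] observe, a bilateral rule by itself gives skew-symmetric interactions. We show that a pivot bidder who loses every two-way tie adds a positive diagonal term. Auxiliary bidders add negative semidefinite terms, and the three kinds together produce directed wires.

## 2 Preliminary

**Notation.** Let $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. We write $x=y\pm\epsilon$ for $|x-y|\le\epsilon$, and $\mathsf T_{[l,u]}$ for truncation to $[l,u]$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$, and $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. A *monomial* matrix is an invertible $2\times2$ matrix that is diagonal or antidiagonal. Norms are Euclidean.

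### 2.1 Model

Bidder $i\in[n]$ draws her value, or *type*, independently from a piecewise-constant density on $[0,1]$. The bids are $0=b_0<\dots<b_m\le1$. All data are rational. If $W$ is the set of highest bidders, then $i\in W$ wins with probability $\Gamma_i(W)$, where $\sum_{i\in W}\Gamma_i(W)=1$. The winner pays her bid.

**Definition 2.1 (Bilateral tie-breaking).** A bilateral rule is given by numbers $\Sigma_{ij}\in[0,1]$ with $\Sigma_{ij}+\Sigma_{ji}=1$. It sets $\Gamma_i(\{i,j\})=\Sigma_{ij}$, and $\Gamma_i(W)=1/|W|$ when $|W|\ne2$.

**Equilibrium and strategy.** As in [CP23], strategies are nondecreasing and never overbid. A strategy is given by thresholds $0=t_{i,0}\le\dots\le t_{i,m+1}=1$ with $t_{i,j}\ge b_j$. Bidder $i$ bids $b_j$ on $(t_{i,j},t_{i,j+1}]$.

Given the others' strategies, let $H_i(b)$ be the probability that $i$ wins with bid $b$. It is nondecreasing in $b$. Type $v$ has utility $(v-b)H_i(b)$, and its *regret* is the most it can gain by changing its bid.

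**Definition 2.2.** A profile is an $\epsilon$-approximate Bayesian Nash equilibrium (BNE) if each bidder's expected regret is at most $\epsilon$.

By Markov's inequality, the types with regret above $r$ then have mass at most $\epsilon/r$. The following lemma is proved in Appendix A.

**Lemma 2.3.** *Every rule admits a profile in which almost every $v\in[0,1]$ has zero regret, for every bidder. If $n$ is fixed, or the rule is bilateral or trilateral, then finding an $\epsilon$-approximate BNE is in PPAD, with $\epsilon$ in binary.*

## 3 PPAD-hardness with two bidders

We prove Theorem 1.1. By symmetry, assume $w<1/2$. Sections 3.1 and 3.2 embed a ladder in an auction. Section 3.3 gives a hard problem about programs with two registers, and Section 3.4 reduces it to ladders.

### 3.1 Construction of first-price auctions

**Definition 3.1 (Ladder).** A ladder has *steps* $(p_j,q_j)\in(0,1-w)\times(0,w)$ for $j\in[N+1]$, and *nodes* $(i,j)\in[2]\times[N]$. Step $j$ lies just below *level* $j$. Each node has a range $[l,u]$ with $l\le0<u$, and a continuous, strictly increasing, piecewise-linear *activation* $g:\mathbb R\to\mathbb R$. Put

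$$P_j=\begin{pmatrix}0&p_j\\q_j&0\end{pmatrix},\qquad Q_j=S-P_j,\qquad C_j=Q_j-P_{j+1}.$$

Assign values $Z_j=(\xi_j,\upsilon_j)$ to the nodes of level $j$, with $Z_0=Z_{N+1}=0$. The *signals* of these nodes are the entries of

$$I_j=P_jZ_{j-1}+C_jZ_j-Q_{j+1}Z_{j+1}.\tag{1}$$

The assignment is an *$\eta$-solution* if every node, with value $z$ and signal $I$, satisfies $z=\mathsf T_{[l,u]}(g^{-1}(I))\pm\eta$.

Given a ladder, we build an auction with a small parameter $\lambda$ and set $\epsilon=\lambda^4$. Through Lemma 3.3, $O(\cdot)$ hides factors that are independent of $\lambda$ and at most $2^{\mathrm{poly}}$ in the size of the ladder.

**Target probabilities.** Let $X_{i,N+1}=1$ and $X_{i,-1}=0$. For $j\in[N+1]$ let

$$X_{1,j-1}=\frac{(1-w)q_j}{w(1-q_j)}X_{1,j},\qquad X_{2,j-1}=\frac{wp_j}{(1-w)(1-p_j)}X_{2,j}.$$

Both factors lie in $(0,1)$. If each bidder $i$ bids at most $b_j$ with probability $X_{i,j}$, the winning probabilities at $b_j$ are

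$$H_1^*(j)=wX_{2,j}+(1-w)X_{2,j-1},\qquad H_2^*(j)=(1-w)X_{1,j}+wX_{1,j-1}.$$

The second summands make up fractions $p_j$ and $q_j$ of these totals. Let $\mu=\min_{i,j}(X_{i,j}-X_{i,j-1})>0$ and $\sigma=w\mu/2$.

**Bidding space.** Let $b_j=(\sigma/4)^{N+2-j}$ for $j\in[N+2]$. The bids are $b_0=0,b_1,\dots,b_{N+1}$. The number $b_{N+2}=1$ is not a bid.

**Valuation distribution.** Bidder $i$ has a *sensor* for each node $(i,j)$. Let $\Delta=H_i^*(j+1)-H_i^*(j)\ge\sigma$. Under the target probabilities, the type indifferent between $b_j$ and $b_{j+1}$ is

$$v^*=b_{j+1}+(b_{j+1}-b_j)H_i^*(j)/\Delta\ \in\ (b_{j+1},\,b_{j+2}/2).$$

Let $U^*=(v^*-b_j)H_i^*(j)$ be its utility. The sensor is the image of the measure $\lambda X_{i,j}\,d\zeta$ on the node's range $[l_{i,j},u_{i,j}]$ under the map

$$v(\zeta)=v^*+\lambda\,(U^*/\Delta)\,g(\zeta).$$

Its density is piecewise constant. For small $\lambda$, it lies inside $(b_{j+1},b_{j+2}/2)$.

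For each $j\in[0:N+1]$, bidder $i$ also has an *anchor*, uniform on $[b_{j+1}/2,\,3b_{j+1}/4]$. Sensor $j$ thus lies between anchors $j$ and $j+1$. We choose the anchor masses so that the total mass up to and including anchor $j$ is $X_{i,j}(1+\lambda l_{i,j})$, where $l_{i,0}=l_{i,N+1}=0$. For small $\lambda$, every anchor has mass at least $3\mu/4$.

### 3.2 Basic properties

Fix an $\epsilon$-approximate BNE. Call a type *regular* if its regret is at most $\lambda^2$. Each bidder's irregular types have mass at most $\lambda^2$.

**Lemma 3.2 (Separation).** *Regular types in anchor $j$ bid $b_j$. Regular types in sensor $j$ bid $b_j$ or $b_{j+1}$.*

*Proof.* We show by induction on $j$ that regular types $v\ge b_{j+1}/2$ bid at least $b_j$. The no-overbidding condition then gives the lemma.

The case $j=0$ is trivial. Suppose the claim holds for some $j\le N$. Then each bidder bids exactly $b_j$ with probability at least $\mu/2$. Raising a bid from $b_j$ to $b_{j+1}$ turns these ties into wins, so $H_i(b_{j+1})-H_i(b_j)\ge w\mu/2=\sigma$. A type $v\ge b_{j+2}/2$ gains at least $v\sigma-b_{j+1}\ge b_{j+1}>\lambda^2$ from this raise. Hence it does not bid $b_j$ if it is regular. ∎

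**Lemma 3.3 (Simulation).** *Define $z_{i,j}$ by $\Pr[i\text{ bids at most }b_j]=X_{i,j}(1+\lambda z_{i,j})$. These values form an $O(\lambda)$-solution of the ladder.*

*Proof.* By Lemma 3.2, $z_{i,j}$ is within $O(\lambda)$ of its range, and $z_{i,0}=O(\lambda)$. The choice of the $X_{i,j}$ gives

$$H_i(b_j)=H_i^*(j)\big(1+\lambda(P_jZ_{j-1}+Q_jZ_j)_i\big)+O(\lambda^2).$$

Let $I$ be the signal of node $(i,j)$. For $v=v(\zeta)$, the advantage of $b_j$ over $b_{j+1}$ is

$$\lambda U^*I-(v-v^*)\Delta+O(\lambda^2)=\lambda U^*\big(I-g(\zeta)\big)+O(\lambda^2).$$

So a regular type bids $b_j$ if $\zeta<g^{-1}(I)-O(\lambda)$, and bids $b_{j+1}$ if $\zeta>g^{-1}(I)+O(\lambda)$. Adding up the mass that bids at most $b_j$ gives $z_{i,j}=\mathsf T_{[l,u]}(g^{-1}(I))+O(\lambda)$. ∎

It now suffices to prove that finding an $\eta$-solution of a ladder is PPAD-hard for $\eta$ in binary. We will want most nodes to satisfy $g(z)=I$, with no truncation.

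Divide the nodes into *input* nodes, whose ranges are given, and *hidden* nodes, whose ranges we may choose. Write each hidden activation as $g(z)=\gamma z+\kappa(z)$ with $\kappa$ bounded, and call $\gamma$ its *slope*. Let $L$ be the matrix of the linear map $z\mapsto\gamma z-I$ on the hidden nodes, with the input nodes set to zero.

**Lemma 3.4 (No truncation).** *Suppose Gaussian elimination of $L$, in some order, has positive pivots. Let $\Lambda\ge2N$ bound the entries of $L$, the reciprocals of the pivots, the functions $|\kappa|$, the input ranges, and the Lipschitz constants of the activations. Then the hidden nodes can be given ranges of size $\Lambda^{O(N^2)}$ with the following property. For all $\eta$ below a threshold $\Lambda^{-O(N^2)}$, every $\eta$-solution satisfies $g(z)=I\pm\Lambda\eta$ at every hidden node.*

*Proof.* Number the hidden nodes so that elimination proceeds from the last to the first. Give node $k$ the range $[-\Theta^k,\Theta^k]$, for a sufficiently large $\Theta=\Lambda^{O(N)}$. We use downward induction on $k$.

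Suppose the conclusion holds for all nodes after $k$. Eliminating them gives

$$I_k-g_k(z_k)=-\pi_kz_k+y,\qquad |y|\le\Lambda^{O(N)}\Theta^{k-1},$$

where $\pi_k$ is the pivot. Indeed, $y$ is a linear combination of earlier nodes, input nodes, the bounded terms $\kappa$, and the small errors at later nodes. Its coefficients are ratios of minors, and so are at most $\Lambda^{O(N)}$.

The truncated value $z'=\mathsf T(g_k^{-1}(I_k))$ satisfies $z'(I_k-g_k(z'))\ge0$. Since $z_k=z'\pm\eta$, we get $z_k(I_k-g_k(z_k))\ge-1$. Hence $\pi_kz_k^2\le|y||z_k|+1$, which gives $|z_k|<\Theta^k-1$. The truncation is therefore inactive, and the conclusion holds for node $k$. ∎

### 3.3 Planar programs

Define the ramp $r(y)=\mathsf T_{[0,1]}(10y+1)$. It equals $1$ for $y\ge0$ and $0$ for $y\le-1/10$.

A *planar program* is a list of instructions $(i_k,\theta_k,\beta_k,o_k)$ for $k\in[K]$, where $i_k\in[2]$, $\theta_k,\beta_k\in\mathbb Q$, and $o_k\in\{-1,0,1\}^2$. It acts on a point $x\in\mathbb R^2$. Instruction $k$ computes $y_k=r(x_{i_k}-\theta_k)$ and adds $\beta_ky_k$ to the other coordinate. The *output* is $F(x)=\sum_ky_ko_k$, viewed as a function of the starting point.

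Given $R$, a *solution* is a point $x\in[0,R]^2$ such that, for $i=1,2$,

$$F_i(x)>\tfrac12\ \Rightarrow\ x_i>R-\tfrac1{10},\qquad F_i(x)<-\tfrac12\ \Rightarrow\ x_i<\tfrac1{10}.\tag{2}$$

**Theorem 3.5 ([CD09]).** *Let $R=2^\nu-1$, and let a Boolean circuit color $[0:R]^2$ with colors $0,1,2$. Suppose a boundary point $(U,V)$ has color $2$ if $V=0$, color $1$ if $U=0<V$, and color $0$ otherwise. It is PPAD-hard to find a unit square whose corners include all three colors.*

**Lemma 3.6.** *Finding a solution of a planar program is PPAD-hard.*

*Proof.* Call a point *good* if both coordinates have fractional part at most $9/10$, and let $(U,V)$ be their integer parts. On a good point, an instruction with integer $\theta$ and $\beta$ adds $\beta\cdot\mathbf 1[U\ge\theta]$ to $V$, or $\beta\cdot\mathbf 1[V\ge\theta]$ to $U$. The point remains good. On every point, an instruction is undone by the same instruction with $\beta$ negated.

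Represent a tape of bits $a_1,\dots,a_T$ with head position $h$ by

$$U=\sum_{j\le h}2^{j-1}a_j,\qquad V=\sum_{j>h}2^{T-j}a_j.$$

With $h=\nu$, a grid point is already such a tape. Its two coordinates occupy the two ends, with $T-2\nu$ zeros between them.

We can move the head left across one cell or three cells, while applying any permutation to the possible contents of those cells. The cells are the leading bits of $U$, so any function of them is a combination of at most eight threshold indicators. First add the encoding of the new contents to $V$, where they become the leading bits. Then read them from $V$ and subtract the old contents from $U$. Moves to the right are inverses of moves to the left.

Thus we can apply adjacent swaps, NOT gates and Toffoli gates. With polynomial $T$, these compute the indicators of the three colors into three tape cells. Move the head to each of these cells in turn. Read it with an instruction having $i=1$, $\theta=2^{h-1}$ and $\beta=0$. Use the output vectors $(-1,-1)$, $(1,0)$ and $(0,1)$ for colors $0$, $1$ and $2$. All other instructions have output vector zero. Finally, undo all the instructions in reverse order.

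This subroutine restores every starting point. On a good point it outputs the vector of the color of $(U,V)$. On any point its output lies in $[-1,1]^2$.

Run the subroutine nine times, subtracting $j/10$ from every threshold in run $j\in[0:8]$. This evaluates it at the samples $x+(j/10,j/10)$. At most two samples are not good, one for each coordinate. Let $n_c$ count the good samples of color $c$. Then $F_i(x)=n_i-n_0\pm2$.

Let $x$ be a solution. If $n_i-n_0\ge3$, then by (2) all good samples have $i$-th grid coordinate $R$. Color $i$ does not occur there, a contradiction. If $n_i-n_0\le-3$, they all have $i$-th grid coordinate $0$, where color $0$ does not occur, again a contradiction.

So $|n_i-n_0|\le2$ for $i=1,2$. Since $n_0+n_1+n_2\ge7$, all three counts are positive. The grid points of the samples lie in one unit square. ∎

### 3.4 Reduction from planar programs

We build a ladder with $N=O(K)$ levels, using parameters

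$$\alpha\gg\tau\gg\delta\gg\eta.$$

Each is $2^{-\mathrm{poly}}$ and is sufficiently small in terms of the program and the preceding parameters. The notation $O(\tau)$ hides factors of size $2^{\mathrm{poly}}$ that may depend on the program and on $\alpha$. The notation $O(\delta)$ may also hide dependence on $\tau$, and $O(\eta)$ on $\tau$ and $\delta$.

We write $\doteq$ for equality up to $O(\eta)$. We write $M\approx\bar M$ if $M=\tau^h(\bar M+O(\tau))$, where $h$ is an integer with $|h|=O(N)$ and $\bar M$ is independent of $\tau$.

The input nodes are $(1,1)$ and $(1,6)$, with values $s$ and $t$. All other nodes are hidden. Let $D_j$ be the diagonal matrix of slopes at level $j$, with entry $0$ at an input node. Eliminating hidden nodes from the top produces the matrices

$$E_N=D_N-C_N,\qquad E_j=D_j-C_j+Q_{j+1}E_{j+1}^+P_{j+1}.\tag{3}$$

Here $E_j^+=\mathrm{diag}(0,1/(E_j)_{22})$ for $j\in\{1,6\}$, and $E_j^+=E_j^{-1}$ otherwise. For $j\notin\{1,6\}$, define the *ascending* and *descending* factors

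$$A_j=E_j^{-1}P_j,\qquad B_j=-Q_jE_j^{-1}.$$

**Step 1: The linear part.** Let $\rho=w/2$, $c=1-2\rho$ and $\varrho=\rho(1-\rho)$. A level is *weak* if both its slopes are $1/\tau$.

A *scaling block* is a step $(\tau d_1,\tau d_2)$, with $d_1,d_2>0$, followed by a weak level. Each of the four blocks below consists of a step $(p,\rho)$, a middle level, the same step again, and a weak level. The last column is $D-C$ at the middle level, in the limit $\tau\to0$.

| Block | $p$ | Middle slopes | $\bar E$ |
|---|---|---|---|
| shear | $1/2$ | $1,\ 1$ | $\begin{pmatrix}1&0\\-c&1\end{pmatrix}$ |
| flip | $3/4-w/2$ | $\tau,\ \tau$ | $\begin{pmatrix}0&1/2-w\\-c&0\end{pmatrix}$ |
| absorber | $\rho$ | $1,\ c^2+\varrho$ | $\begin{pmatrix}1&-c\\-c&c^2+\varrho\end{pmatrix}$ |
| input | $\rho$ | $0$ (input node), $c$ | $\begin{pmatrix}0&-c\\-c&c\end{pmatrix}$ |

The step of the flip block is legal because $w<1/2$. From the bottom, the ladder consists of:

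1. a step $(\rho,q_1)$, level 1, a step $(\rho,\rho)$, and the weak level 2;
2. a flip block, a scaling block and an input block, occupying levels 3 to 7;
3. for each instruction, a *connector* followed by a *gate*;
4. a final step $(\rho,\rho)$.

A connector is a sequence of $O(1)$ scaling, shear and flip blocks. A gate is a step $(p_a,q_a)$, a weak level $a$ called the *gate level*, and an absorber block. The parameters of level 1 are chosen in Step 2.

**Lemma 3.7 (Blocks).** *The steps of the gates can be chosen equal to $(\rho,\rho)+O(\tau)$ so that the following hold.*

1. *$E_a$ is diagonal at every gate level.*
2. *All elimination pivots at levels $j\ge2$ are positive, and $E_j^+=O(1)$ at these levels.*
3. *Each $B_j$ has condition number bounded by a constant depending only on $w$.*
4. *Every invertible rational matrix $M$ is realized by a connector, in the sense that the product of its ascending factors is $\approx M$.*

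*Proof.* Apply (3) from the top down. A weak level has $E_j=\tau^{-1}(\mathrm{Id}+O(\tau))$. Each middle level lies below a weak level, so it has $E_j=\bar E+O(\tau)$.

The absorber has $\det\bar E=\varrho$. Its contribution to $E_a$ is therefore

$$\varrho\,S\bar E^{-1}S+O(\tau)=\begin{pmatrix}1&c\\c&c^2+\varrho\end{pmatrix}+O(\tau),$$

and does not depend on step $a$. The off-diagonal entries of $E_a$ are thus $p_a-\rho+O(\tau)$ and $q_a-\rho+O(\tau)$. We choose $p_a,q_a$ to make them zero. This proves item 1.

The pivots at level $j$ are $(E_j)_{22}$ and, if both nodes are hidden, $\det E_j/(E_j)_{22}$. The shear, flip and absorber blocks have $\det\bar E>0$. By induction, the last term of (3) has a nonnegative diagonal, so $(E_j)_{22}$ is at least the corresponding slope. This proves item 2.

Each $B_j$ is $\approx$ one of finitely many invertible matrices determined by $w$. In particular, a scaling block has $B_j\approx-S$ whatever $d_1,d_2$ are. This proves item 3.

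A scaling block realizes $\begin{pmatrix}0&d_1\\d_2&0\end{pmatrix}$, so scaling blocks realize all nonnegative monomial matrices. A shear or flip block realizes $P\bar E^{-1}P$, where $P$ is the matrix of its step. For a flip block, this is a monomial matrix with entries of opposite signs. Multiplying by nonnegative monomial matrices, we obtain $\mathrm{diag}(1,-1)$ from the flip block and $\begin{pmatrix}1&0\\1&1\end{pmatrix}$ from the shear block. By Gaussian elimination, a bounded number of these factors gives any invertible matrix. ∎

Let $\kappa_j(Z_j)$ be the vector of nonlinear terms at level $j$. These are specified in Step 3 and vanish for $j\le6$. Suppose for now that $g(z)\doteq I$ at all hidden nodes. Define

$$\omega_j=E_jZ_j-P_jZ_{j-1}\quad(j\ge7),\qquad \tilde\omega_j=B_{j+1}\omega_{j+1}\quad(6\le j<N),\qquad\tilde\omega_N=0.$$

Substituting into (1) gives, for $j\ge7$,

$$Z_j=A_jZ_{j-1}+E_j^{-1}\omega_j,\qquad \omega_j\doteq\tilde\omega_j-\kappa_j(Z_j).\tag{4}$$

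**Step 2: The input nodes.** We next remove all direct interaction between $s$ and $t$.

**Lemma 3.8 (Inputs).** *We can choose the scaling block at level 5, the hidden slope at level 1, and $q_1=\rho+O(\tau)$, so that the pivot at level 1 is positive and the following hold. With $x=(\tau^4s,t)$,*

$$Z_6\doteq\Phi_6x+O(|\tilde\omega_6|),$$

*where $\Phi_6=\bar\Phi_6+O(\tau)$ and $\bar\Phi_6$ is invertible. The signals of the input nodes are*

$$I_s\doteq G_ss+c_s(W_6\tilde\omega_6)_1,\qquad I_t\doteq G_tt+(W_6\tilde\omega_6)_2,$$

*where $G_s,G_t,c_s>0$ and $W_6$ has condition number bounded by an absolute constant.*

*Proof.* For $j\in\{1,6\}$, write $E=E_j$ and put

$$\mathbf r_j=(1,-E_{21}/E_{22}),\qquad\boldsymbol\ell_j=(1,-E_{12}/E_{22}),\qquad G_j=-\det E/E_{22}.$$

Suppose the input node at level $j$ has value $z$, and $I_j=(D_j-E_j)Z_j+\mathbf f_j$. Solving the hidden equation at this level gives

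$$Z_j\doteq\mathbf r_jz+E_j^+\mathbf f_j,\qquad I\doteq G_jz+\boldsymbol\ell_j\cdot\mathbf f_j,\tag{5}$$

where $I$ is the signal of the input node. At level 6, both $\mathbf r_6$ and $\boldsymbol\ell_6$ equal $(1,1)+O(\tau)$, and $G_6=c+O(\tau)$.

Let $M^{\downarrow}=-B_2B_3B_4B_5Q_6$ and $M^{\uparrow}=P_6A_5A_4A_3A_2$. Eliminating levels 5 down to 2 gives

$$\mathbf f_1\doteq M^{\downarrow}(\mathbf r_6t+E_6^+\tilde\omega_6),\qquad \mathbf f_6\doteq M^{\uparrow}\mathbf r_1s+\tilde\omega_6+\mathcal E(t,\tilde\omega_6).\tag{6}$$

Here $\mathcal E$ is linear. Its coefficients are $O(\tau)$, because each of its terms contains the factor $E_5^{-1}$ and its other factors are $O(1)$.

Levels 2 to 5 contain exactly one flip. Hence

$$M^{\downarrow}=\tau^3(\bar M^{\downarrow}+O(\tau)),\qquad M^{\uparrow}=\tau^4(\bar M^{\uparrow}+O(\tau)),$$

and each limit is monomial with entries of opposite signs. The parameters $d_1,d_2$ of level 5 set the magnitudes of the two entries of $\bar M^{\uparrow}$ freely, and do not affect $\bar M^{\downarrow}$. Neither matrix depends on $q_1$ or on the slope at level 1.

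At level 1 we have $E_{11}=O(\tau)$, $E_{12}=-c+O(\tau)$ and $E_{21}=-(1-q_1-\rho)+O(\tau)$. The vector $\mathbf n=M^{\downarrow}\mathbf r_6$ has entries of opposite signs. Choose the hidden slope so that $E_{22}=E_{12}n_2/n_1$. This value is a positive constant plus $O(\tau)$, and it makes

$$\boldsymbol\ell_1\cdot M^{\downarrow}\mathbf r_6=0.$$

For $q_1=\rho$, the limit $\bar{\mathbf r}_1$ is a positive vector independent of $d_1,d_2$. Choose $d_1,d_2$ so that $(1,1)\cdot\bar M^{\uparrow}\bar{\mathbf r}_1=0$. The equation

$$\boldsymbol\ell_6\cdot M^{\uparrow}\mathbf r_1=0$$

is affine in $q_1$. After division by $\tau^4$, its linear coefficient has a nonzero limit and its value at $q_1=\rho$ is $O(\tau)$. So it has a root $q_1=\rho+O(\tau)$.

Now substitute (6) into (5). The cross terms vanish, $G_s=G_1>0$, and $G_t=c+O(\tau)$. The signal of $s$ contains a nonzero multiple of $(\tilde\omega_6)_2$. The signal of $t$ contains $((1,1)+O(\tau))\cdot\tilde\omega_6$. We can therefore take $W_6$ to have rows $(0,\pm1)$ and $(1,1)+O(\tau)$. Finally, the columns of $\bar\Phi_6$ are a nonzero multiple of $e_2$ and the vector $(1,1)$. ∎

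Give the input nodes the activations $G_s\zeta$ and $G_t\zeta$, and the ranges $[0,\tau^{-4}R]$ and $[0,R]$. For $j\ge7$ put

$$\Phi_j=A_j\Phi_{j-1},\qquad W_j=W_{j-1}B_j.$$

By Lemma 3.7, every $W_j$ has condition number at most some $\chi=2^{O(N)}$. **This bound is independent of $\alpha$**, so we may choose $\alpha$ small in terms of $\chi$.

**Step 3: The gates.** Let $J_i$ be the matrix with rows $e_i$ and $e_i+\alpha e_{3-i}$. Consider instruction $k$, with gate level $a$. Choose its connector so that

$$\Phi_{a-1}=\lambda_k(J_{i_k}+O(\tau)),$$

where $\lambda_k$ is a power of $\tau$. This choice uses only limit matrices, so it can be made before the exact tuning in Lemmas 3.7 and 3.8. Define

$$h(y)=p_a\lambda_k\alpha\beta_k\;r\!\left(\frac{y}{p_a\lambda_k}-\theta_k\right).$$

The function $h$ is bounded, and its Lipschitz constant is $10\alpha|\beta_k|$.

At node $(1,a)$, define $\kappa$ by

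$$\kappa\!\left(\frac{y+h(y)}{(E_a)_{11}}\right)=-h(y)\qquad(y\in\mathbb R).$$

At level $a-1$, let $o'=W_{a-1}^{-1}o_k$ and define

$$\kappa_{a-1}(\xi,\upsilon)=B_ae_1\,h(p_a\upsilon)-\delta\,\psi_k(\xi,\upsilon),\qquad \psi_k(\xi,\upsilon)=\begin{pmatrix}o_1'\,r(\xi/\lambda_k-\theta_k)\\o_2'\,r(\upsilon/\lambda_k-\theta_k)\end{pmatrix}.$$

All other nonlinear terms are zero.

Since $E_a$ is diagonal, $B_ae_1$ is a multiple of $e_2$. So each entry of $\kappa_{a-1}$ depends only on its own node's value, as an activation requires. Levels $a-1$ and $a$ are weak, and each $\kappa$ has Lipschitz constant below $1/(2\tau)$. The activations are therefore strictly increasing.

Assign the hidden ranges by Lemma 3.4. Every $\eta$-solution then satisfies $g(z)\doteq I$ at all hidden nodes, as we supposed above.

**Lemma 3.9 (Correctness).** *Given an $\eta$-solution, let $\hat x$ be the projection of $(\tau^4s,t)$ onto $[0,R]^2$. Then each coordinate of $W_6\tilde\omega_6$ equals the corresponding coordinate of $\delta F(\hat x)$ up to $\delta/4$.*

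*Proof.* We first bound the descending quantities. Put $\Omega_j=W_j\tilde\omega_j$, so that $\Omega_N=0$ and $\Omega_{j-1}=W_j\omega_j$. At a level with no nonlinear term, (4) gives $\Omega_{j-1}\doteq\Omega_j$.

At a gate level, $E_a$ is diagonal. The first coordinate of (4) therefore reads

$$(E_a)_{11}\xi_a+\kappa(\xi_a)\doteq p_a\upsilon_{a-1}+\tilde\omega_{a,1}.$$

By the definition of $\kappa$, this implies

$$\omega_a\doteq\tilde\omega_a+e_1\,h(p_a\upsilon_{a-1}+\tilde\omega_{a,1}).\tag{7}$$

Applying (4) at level $a-1$ gives

$$\Omega_{a-2}\doteq\Omega_a+W_ae_1\big[h(p_a\upsilon_{a-1}+\tilde\omega_{a,1})-h(p_a\upsilon_{a-1})\big]+\delta W_{a-1}\psi_k(Z_{a-1}).\tag{8}$$

The middle term has norm at most $10\alpha|\beta_k|\chi|\Omega_a|$. The last term has norm at most $2\chi\delta$. For small $\alpha$, downward induction gives $|\Omega_j|\le5K\chi\delta$ at every level $j$ that is not directly below a gate level. Consequently:

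- $\omega_j=O(\delta)$ at every level $j\ge7$ that is not a gate level;
- $\tilde\omega_j=O(\delta)$ at level 6 and at every gate level;
- the middle terms of (8) have total norm at most $\delta/10$.

We now follow the ascending state $x^{(j)}=\Phi_j^{-1}Z_j$. By Lemma 3.8, $x^{(6)}=\hat x+O(\delta)$. By (4), the state changes by only $O(\delta)$ at a level that is not a gate level.

At a gate level, write $i=i_k$ and $x=x^{(a-1)}$. We have $P_ae_2=p_ae_1$ and $J_i^{-1}e_2=e_{3-i}/\alpha$. So (4) and (7) give

$$x^{(a)}=x+\beta_k\,r(\upsilon_{a-1}/\lambda_k-\theta_k)\,\big(e_{3-i}+O(\tau)\big)+O(\delta).$$

In particular, all states are bounded by $2^{\mathrm{poly}}$, independently of $\alpha$. Moreover,

$$\xi_{a-1}/\lambda_k=x_i+O(\tau),\qquad \upsilon_{a-1}/\lambda_k=x_i+\alpha x_{3-i}+O(\tau).$$

The states therefore follow the program, with error at most $2^{\mathrm{poly}}\alpha+O(\tau)$ per instruction. Instruction $k$ is $(1+10|\beta_k|)$-Lipschitz. Hence both ramps in $\psi_k(Z_{a-1})$ equal the number $y_k$ of the exact run from $\hat x$, up to $2^{\mathrm{poly}}\alpha+O(\tau)$. The factors $2^{\mathrm{poly}}$ here are independent of $\alpha$.

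Choose $\alpha$ and $\tau$ so that this error is at most $1/(20K\chi)$. Then the last term of (8) is within $\delta/(10K)$ of $\delta y_ko_k$. Summing (8) over the gates proves the lemma. ∎

*Proof of Theorem 1.1.* By Lemma 3.8, the input nodes of an $\eta$-solution satisfy

$$s\doteq\mathsf T_{[0,\tau^{-4}R]}\big(s+c_s\Omega_{6,1}/G_s\big),\qquad t\doteq\mathsf T_{[0,R]}\big(t+\Omega_{6,2}/G_t\big).$$

If $F_i(\hat x)>1/2$, Lemma 3.9 gives $\Omega_{6,i}\ge\delta/4$. For small $\eta$, the corresponding input must then be within $O(\eta)$ of the top of its range. The case $F_i(\hat x)<-1/2$ is symmetric. So $\hat x$ satisfies (2).

It remains to compute the ladder in polynomial time. Exact tuning could produce long rationals, so we approximate. Every activation is a linear function plus at most one scaled ramp. All parameters are obtained by polynomially many arithmetic operations. By the limit formulas above, all intermediate values and the reciprocals of all divisors are at most $2^{\mathrm{poly}}$. Fixed-point arithmetic with polynomially many bits therefore computes the parameters to any required accuracy $2^{-\mathrm{poly}}$.

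The steps stay at distance $2^{-\mathrm{poly}}$ from the ends of their allowed intervals. The ranges and the Lipschitz constants of all $g$ and $g^{-1}$ are at most $2^{\mathrm{poly}}$. With enough bits, the rounded parameters thus define a valid ladder whose $\eta/2$-solutions are $\eta$-solutions of the exact one.

Lemma 3.3, with $\lambda=2^{-\mathrm{poly}}$, converts the rounded ladder into an auction. Hardness follows from Lemma 3.6, and membership from Lemma 2.3. ∎

*Proof of Corollary 1.2.* Use the construction for the two bidders in the given pair. Give all other bidders values below $b_1$, so that they bid $0$. This changes only $H_i(0)$, which matters only in the first induction step of Lemma 3.2.

One of the two active bidders has share at most $1/2$ when everyone bids $0$. She has $H_i(b_1)-H_i(0)\ge\mu/4\ge\sigma$, so that step applies to her. She then bids exactly $b_1$ with probability at least $\mu/2$. The other active bidder consequently has $H_i(b_1)-H_i(0)\ge w\mu/2=\sigma$ as well. ∎

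## 4 PPAD-hardness with three bids

We prove Theorem 1.3. In this section $\lambda=1/\mathrm{poly}(n)$ is sufficiently small, and $O(\cdot)$ hides polynomials in $n$ that are independent of $\lambda$. We may assume $n\ge10$.

### 4.1 Construction and basic properties

There are $n-1$ *standard* bidders. Each has a range $[l_i,u_i]\subseteq[-n,n]$ and an increasing affine activation $g_i$, with slope in $[1/2,2]$ and $|g_i(0)|\le1$. We are also given a skew-symmetric matrix $K$ on these bidders, with entries in $[-1,1]$.

**Lemma 4.1.** *There is an auction with $n$ bidders, three bids and a bilateral rule in which every $\lambda^8$-approximate BNE yields values $z_i$ satisfying*

$$z_i=\mathsf T_{[l_i,u_i]}\big(g_i^{-1}(I_i)\big)+O(\lambda),\qquad I_i=\sum_{j\ne i}(K_{ij}-1)z_j.$$

*Proof.* The bids are $0$, $b$ and $3b$, where $b=\lambda^3$. For standard bidders, set $\Sigma_{ij}=1/2+K_{ij}/18$. The remaining bidder, the *pivot*, loses every two-way tie. Her value is uniform on $[0,b/2]$ or on $[1/2,1]$, each with probability $1/2$.

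Standard bidder $i$ has a sensor. It is the image of $\lambda\,d\zeta$ on $[l_i,u_i]$ under

$$v(\zeta)=5b+4b\lambda\big(c_i+g_i(\zeta)/12\big),\qquad c_i=\sum_{j\ne i}\Big[(1-\Sigma_{ij})l_j-\big(\tfrac16+\tfrac12\Sigma_{ij}\big)u_j\Big].$$

One standard bidder also has mass $\lambda^2$ uniform on $[2b,5b/2]$. All remaining mass is uniform on $[0,b/2]$.

Call a type regular if its regret is at most $\lambda^5$. Each bidder's irregular types have mass at most $\lambda^3$. A standard bidder has $H_i(b)\ge2/5$ and $H_i(0)\le1/10$, so her regular types $v\ge2b$ do not bid $0$. In particular, the highest standard bid is exactly $b$ with probability at least $\lambda^2/2$.

A pivot of type $v\ge1/2$ therefore gains at least $\lambda^2/6-3b>\lambda^5$ by raising a lower bid to $3b$. So the pivot bids $0$ and $3b$ with probability $1/2+O(\lambda^3)$ each.

Define $z_j$ so that the mass of $j$'s sensor that bids $b$ is $\lambda(z_j-l_j)$. Up to $O(\lambda^2)$, bidder $j$ bids $b$ with probability $f_j=\lambda(z_j-l_j)$, and bids $3b$ with probability $f_j'=\lambda(u_j-z_j)$. Two standard bidders both make positive bids with probability $O(\lambda^2)$. Conditioning on the pivot's bid gives

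$$2H_i(b)=1-\sum_{j\ne i}\big[(1-\Sigma_{ij})f_j+f_j'\big]+O(\lambda^2),$$

$$H_i(3b)=1-\sum_{j\ne i}\Big[\tfrac12(1-\Sigma_{ij})+\tfrac13\Big]f_j'+O(\lambda^2).$$

In the difference of these expressions, the coefficient of $\lambda z_j$ is $\tfrac32\Sigma_{ij}-\tfrac56=(K_{ij}-1)/12$. Thus

$$2H_i(b)-H_i(3b)=\lambda(c_i+I_i/12)+O(\lambda^2).$$

For $v=v(\zeta)$, the advantage of $b$ over $3b$ is

$$2b\big(2H_i(b)-H_i(3b)\big)-(v-5b)\big(H_i(3b)-H_i(b)\big)=\frac{b\lambda}{6}\big(I_i-g_i(\zeta)\big)+O(b\lambda^2).$$

Regular types have regret at most $b\lambda^2$. The conclusion follows as in Lemma 3.3. ∎

### 4.2 Reduction from generalized circuit

We use the following form of the generalized circuit problem. Each node $i\in V$ has a constraint $z_i=\mathsf T_{[0,1]}(z_j+z_k)$ or $z_i=\mathsf T_{[0,1]}(1-z_j)$, with $j,k\ne i$. For some constant error, finding values in $[0,1]$ that satisfy all constraints up to that error is PPAD-hard [Rub18, FGHLP23].

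Write the constraint of $i$ as

$$z_i=\mathsf T_{[0,1]}\Big(\theta_i+\sum az_j\Big),$$

where $\theta_i\in\{0,1\}$ and the sum runs over *wires* $(i\leftarrow j,a)$ with $a=\pm1$. Let $d_i$ be the number of wires entering or leaving $i$, and let $\gamma=1/(4|V|)$. We use three kinds of standard bidders.

- A *balancer* has range $[-n,n]$ and activation $\zeta$.
- Each circuit node $i$ has a bidder with range $[0,1]$ and activation $(1-\gamma d_i/2+\gamma)\zeta-\gamma\theta_i$.
- Each wire $h=(i\leftarrow j,a)$ has a bidder with range $[-1,1]$ and activation $(1+2\gamma)\zeta$.

Start with $K=0$. For each wire $h=(i\leftarrow j,a)$, add $\gamma$ to $K_{hi}$, add $-a\gamma$ to $K_{hj}$, and add $a\gamma/2$ to $K_{ij}$. Subtract the same amounts from the transposed entries.

*Proof of Theorem 1.3.* Apply Lemma 4.1. All equalities below hold up to $O(\lambda)$.

The balancer's row of $K$ is zero, so her value is minus the sum of the others. Hence $\sum_jz_j=0$, and every signal satisfies $I_i=(Kz)_i+z_i$.

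For a wire bidder,

$$I_h-g_h(z_h)=\gamma(z_i-az_j-2z_h).$$

This forces $z_h=(z_i-az_j)/2$, which lies in her range. The wire then contributes

$$-\gamma z_h+a\gamma z_j/2=\gamma(az_j-z_i/2)\ \text{ to }(Kz)_i,\qquad a\gamma z_h-a\gamma z_i/2=-\gamma z_j/2\ \text{ to }(Kz)_j.$$

Summing over wires, each circuit bidder has

$$I_i-g_i(z_i)=\gamma\Big(\theta_i+\sum az_j-z_i\Big).$$

Thus $z_i=\mathsf T_{[0,1]}\big(z_i+\gamma'(\theta_i+\sum az_j-z_i)\big)$ for some $\gamma'\in[\gamma/2,1]$. This implies the constraint of $i$, with error $O(\lambda/\gamma)=O(\lambda)$. A sufficiently small $\lambda=1/\mathrm{poly}(n)$ completes the reduction. Membership is Lemma 2.3. ∎

## 5 FPTAS

We prove Theorem 1.4. Part (a) is a dynamic program over the bids, and part (b) is a monotone iteration in the manner of Tarski's theorem.

**A fixed number of bidders.** Let $\gamma>0$. Take a grid of $O(m+n/\gamma)$ points containing $0$, $1$ and all bids. Choose it so that each gap has length at most $\gamma$ and mass at most $\gamma$ for every bidder.

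We search for valid thresholds $t_{i,j}$ on this grid and numbers $U_{i,j}\in\gamma\mathbb Z\cap[0,1]$. For a suitable $\gamma'=O(n\gamma)$, we require the following for all $i$ and $j\in[0:m]$:

1. $U_{i,j+1}-U_{i,j}=(t_{i,j+1}-t_{i,j})H_i(b_j)\pm\gamma'$;
2. $U_{i,j}\ge(t_{i,j}-b_j)H_i(b_j)-\gamma'$, with equality $U_{i,j}=(t_{i,j}-b_j)H_i(b_j)\pm\gamma'$ whenever $t_{i,j}<t_{i,j+1}$.

Such numbers exist. Take the exact equilibrium of Lemma 2.3, and let $U_{i,j}$ be the optimal utility at $t_{i,j}$. The conditions then hold without error. Round the thresholds up and round the utilities. This changes each $H_i(b_j)$ by $O(n\gamma)$.

The probability $H_i(b_j)$ depends only on thresholds with indices $j$ and $j+1$. So the conditions link only consecutive indices, and dynamic programming finds a solution in polynomial time for fixed $n$.

Given a solution, let $\hat U_i$ be the continuous function that starts at $U_{i,0}$ and has slope $H_i(b_j)$ on $[t_{i,j},t_{i,j+1}]$. It is convex. By condition 1, $\hat U_i(t_{i,j})=U_{i,j}\pm O(m\gamma')$.

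The slope $H_i(b_j)$ is a subgradient of $\hat U_i$ at $t_{i,j}$. By condition 2, the utility of $b_j$ is therefore at most $\hat U_i+O(m\gamma')$ everywhere. It is also within $O(m\gamma')$ of $\hat U_i$ wherever $b_j$ is played. So all regrets are $O(mn\gamma)$, and we take $\gamma=\Theta(\epsilon/(mn))$.

**Two bids.** Let the bids be $0$ and $b$, and let $f_j$ be the probability that $j$ bids $b$. If $f_j<1$ for all $j\ne i$, the advantage of $b$ over $0$ for type $v\ge b$ of bidder $i$ has the sign of

$$(v-b)\sum_{T\subseteq[n]\setminus\{i\}}\Gamma_i(T\cup\{i\})\prod_{j\in T}\frac{f_j}{1-f_j}\ -\ v\,\Gamma_i([n]).$$

This is nondecreasing in each $f_j$. If some $f_j=1$, then $H_i(0)=0$ and $b$ is weakly preferred. So a type that prefers $b$ still weakly prefers it after others bid more.

Start with every threshold $t_i=1$. While some bidder has $t_i-\epsilon\ge b$ and type $t_i-\epsilon$ strictly prefers $b$, lower $t_i$ by $\epsilon$. There are at most $n/\epsilon$ updates, each computable in polynomial time.

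The advantage of $b$ is nondecreasing and $1$-Lipschitz in $v$. At termination, types above $t_i$ therefore have zero regret, and all other types have regret at most $\epsilon$. ∎

## A Missing proof from Section 2

The argument applies Brouwer's theorem to thresholds, as [FGHLP23] do for the uniform rule.

*Proof of Lemma 2.3.* Let $\mathcal P$ be the polytope of valid threshold profiles, and let $\Pi$ be the Euclidean projection onto it. Fix $t\in\mathcal P$, which determines all $H_i$, and define

$$\Psi_t(t')=\sum_{i,j}\int_{t'_{i,j}}^{t'_{i,j+1}}(v-b_j)H_i(b_j)\,dv.$$

This is a separable concave function of $t'$, because each $H_i$ is nondecreasing. Choosing the smallest optimal bid at every value gives a monotone strategy that never overbids. Hence $\max_{\mathcal P}\Psi_t-\Psi_t(t)$ is the sum over bidders of the integral of regret with respect to $dv$.

The map $t\mapsto\Pi(t+\nabla\Psi_t(t))$ is continuous on $\mathcal P$. Suppose it moves $t$ by at most $\eta$. The optimality condition for the projection gives

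$$\langle\nabla\Psi_t(t),\,t'-t\rangle\le\mathrm{poly}(n,m)\,\eta\qquad\text{for all }t'\in\mathcal P.$$

By concavity, the integrated regret obeys the same bound. Brouwer's theorem gives a point with $\eta=0$, which proves existence. In general, multiplying the bound by the largest density bounds each bidder's expected regret.

For fixed $n$, each $H_i$ can be computed by enumeration. For a bilateral or trilateral rule, compute the distribution of the number of tied opponents by dynamic programming, and treat pairs and triples separately. In these cases the map is computable in polynomial time and is $2^{\mathrm{poly}}$-Lipschitz. Finding an $\eta$-approximate fixed point of such a map, with $\eta$ in binary, is in PPAD [EY10]. ∎
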